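# Convergent Neural Networks and the Degree of Their Energy Functions

Claude

*Autonomous unpublished manuscript*

*Abstract* — **A threshold network which converges under every order of asynchronous updates always has an energy function. The least possible degree of this function is examined. It is proven that for every $n$ there is a convergent network of $n$ linear threshold units, with weights $\pm1$ and a single stable state, all of whose energy functions have degree $n$. For units of fixed degree $d-1\ge1$, convergent networks are shown to have asymptotically the same dynamical capacity as arbitrary networks. Energy functions of degree $d+1$ attain this capacity, while those of degree $d$ attain asymptotically at most a fraction $1/d$ of it. Weight matrices which converge for all thresholds are then studied. For large $n$ and suitable thresholds, they can force degree $n-O(\log n)$, or exponentially many terms. Degree $n/2-O(\log n)$, or exponentially many terms, can be forced even when all the weights are arbitrarily close to 1.**

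## I. Introduction

This paper asks how complicated the energy function of a neural network may have to be, when all we know about the network is that it converges. Section II defines the energy degree of a network. In Section III we show that a very simple linear network has the largest possible energy degree. In Section IV we count convergent networks. Section V constructs weight matrices which converge for all thresholds but whose energy functions encode any prescribed Boolean circuit. The last section derives lower bounds from this construction.

A network can be described by the rules its units follow, or by the landscape its state descends. In the Hopfield model [11] both descriptions are simple: symmetric linear units descend a quadratic form. Baldi [2] regarded a landscape as an acyclic orientation (AO) of the hypercube and extended this correspondence to forms of any degree $d$. In order to store cycles, he also introduced the larger family $O_n^d$ of orientations produced by $n$ unrelated threshold units of degree $d-1$.

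Between these two families lies a third, the members of $O_n^d$ which happen to be acyclic. Each of them descends some landscape. *Does the low degree of the units bound the degree of that landscape?* One might expect a bound depending only on $d$, or at least one much smaller than $n$. We shall see that there is none, already for $d=2$. Consider the network with states $y_i=\pm1$ and updating rule

$$y_i^+=\operatorname{sgn}\Big(\sum_{j\ne i}(-1)^j y_j+n-2i\Big),\qquad i=1,\dots,n. \tag{1}$$

Its even units are excitatory, its odd units are inhibitory, and every synapse has strength one. It always converges, yet each of its energy functions contains the term $y_1y_2\cdots y_n$.

Earlier work on asymmetric networks has sought conditions under which convergence or a Hopfield-type energy survives (see, for instance, [14], [21]). Convergent networks can also be simulated by symmetric ones when hidden units and a prescribed updating schedule are allowed [18]. Here the state space is fixed and the schedule is arbitrary.

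The closest results come from the theory of fitness landscapes. Crona *et al.* [6] gave a matching condition under which an AO forces an interaction of order $n$, and Crona and Luo [7] showed that it is also necessary. Kaznatcheev *et al.* [13] studied which terms are needed among quadratic forms inducing the same orientation. These works do not consider orientations generated by asymmetric threshold units. For convergent threshold networks we know of no earlier lower bound on the degree which grows with $n$. A continuous analog of our question was answered in [1], by a stable polynomial vector field with no polynomial Lyapunov function.

## II. Energy Degree

It is convenient to write states as $x\in H^n=\{0,1\}^n$, with $|x|=\sum_i x_i$. Passing to the $\pm1$ coordinates of [2] changes neither the degree of a form nor, after rescaling, the weights of a network. It does change the number of terms of a form. We always count terms in the $\pm1$ coordinates.

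A *network of order* $d\ge2$ assigns to each unit $i$ a *field* $F_i$. This is a form of degree at most $d-1$ in the variables $x_j$, $j\neq i$, with no zero on the hypercube. When updated, unit $i$ takes the value 1 if $F_i>0$ and the value 0 if $F_i<0$. This orients every edge of $H^n$, and $O_n^d$ is the set of orientations so obtained. A network of order 2 is called *linear*. Its fields are

$$F_i(x)=(Wx)_i-t_i,$$

where the weight matrix $W$ has zero diagonal. As in [2], we place no restriction on the size or precision of the coefficients.

A network is *convergent* if its orientation is acyclic, that is, if no sequence of updates changes the state infinitely often. An *energy function* is a function $E:H^n\to\mathbb R$ which strictly decreases along every oriented edge. A network has one if and only if it is convergent. In the language of games, this is the equivalence between the finite improvement property and the existence of a generalized ordinal potential [17].

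Every function on $H^n$ is a unique multilinear form, of degree at most $n$. The *energy degree* of a convergent network is the least degree of any of its energy functions. Symmetric linear networks have energy degree at most 2.

We shall use the following elementary fact:

$$\deg E<n\quad\Longrightarrow\quad\sum_{x\in H^n}(-1)^{|x|}E(x)=0. \tag{2}$$

Indeed, each monomial of $E$ omits some variable, and summing over that variable gives zero.

## III. A Network of Full Degree

Let $\sigma_i(x)=\sum_{j\ne i}x_j$, and let $N_n$ be the linear network with fields

$$F_i(x)=(-1)^i\big(\sigma_i(x)-i+\tfrac12\big).$$

The substitution $y_j=(-1)^j(2x_j-1)$ turns $N_n$ into (1). In the terminology of [19], $N_n$ is a well-mixed population of coordinators and anticoordinators. Such populations may oscillate forever, and the choice of thresholds is essential.

*Theorem 1:* For every $n\ge1$, the network $N_n$ is convergent, has exactly one stable state, and has energy degree $n$.

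*Proof:* Call a state even or odd according to the parity of $|x|$. The sign of $F_i$ is $(-1)^i$ when $\sigma_i\ge i$, and $(-1)^{i-1}$ when $\sigma_i\le i-1$. In particular, it equals $(-1)^{\sigma_i}$ when $\sigma_i\in\{i-1,i\}$. Consider an edge in direction $i$ with such a value of $\sigma_i$. If $\sigma_i$ is even, the edge leaves the endpoint with $|x|=\sigma_i$. If $\sigma_i$ is odd, it leaves the endpoint with $|x|=\sigma_i+1$. In both cases the edge goes from an even state to an odd one.

Call a face of $H^n$ *good* if its free coordinates form a nonempty interval $\{k,\dots,l\}$ and the number $c$ of its fixed coordinates equal to 1 is $k-1$ or $k$. The whole hypercube is good, with $k=1$ and $c=0$. We prove by induction on $l-k$ that in every good face:

a) the orientation is acyclic;

b) there is exactly one sink;

c) the vertices can be partitioned into edges, each oriented from an even state to an odd one.

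If $k=l$, the face is an edge in direction $k$ with $\sigma_k=c\in\{k-1,k\}$, and we have just treated this case. Assume $k<l$.

If $c=k-1$, then $\sigma_l\le c+(l-k)=l-1$ throughout the face. Hence $F_l$ has constant sign there. Fixing $x_l$ gives two faces with free coordinates $\{k,\dots,l-1\}$ and with $k-1$ or $k$ fixed ones. Both are good.

If $c=k$, then $\sigma_k\ge k$ throughout the face. Hence $F_k$ has constant sign there. Fixing $x_k$ gives two faces with free coordinates $\{k+1,\dots,l\}$ and with $k$ or $k+1$ fixed ones. Again both are good.

In either case the face is the union of two good faces, and all edges between them point the same way. A cycle cannot cross between the two halves, which gives a). The only sink is the sink of the receiving half, which gives b). The union of the two partitions gives c).

Now let $E$ be any energy function of $N_n$. Summing the decrease of $E$ over the $2^{n-1}$ edges in c) yields

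$$\sum_x(-1)^{|x|}E(x)>0.$$

By (2), $E$ has degree $n$. ∎

The last step is the matching criterion of [6]. Orientations which split recursively as above are familiar in the study of unique sink orientations [20]. The point of the theorem is that linear units with unit weights can produce both structures at once.

*Example 1:* The network $N_3$ contains the directed path

$$110\to010\to000\to100\to101\to111\to011\to001.$$

Its first, third, fifth, and seventh edges form the partition in c).

Adding $n-D$ isolated units to $N_D$ shows that every $D$ between 1 and $n$ is the energy degree of a convergent linear network with $n$ units. Notice also that $N_n$ has no spurious stable states: a single basin of attraction covers the hypercube. High degree is therefore not caused by an abundance of local minima.

## IV. Dynamical Capacity of Convergent Networks

We now ask how many convergent networks are missed by energy functions of the expected degree. Following [2], let the dynamical capacity $C_n^d$ be the logarithm base 2 of the number of AO's induced by forms of degree at most $d$. All these AO's belong to $O_n^d$. Let $A_n^d$ be the logarithm of the number of acyclic members of $O_n^d$. Let $B_n^d$ be the logarithm of the number of those with energy degree at most $d+1$. Thus

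$$C_n^d\le B_n^d\le A_n^d\le\log_2|O_n^d|.$$

The bounds of [2] do not separate the two extreme terms. Later results do. Let $T(n,e)$ be the number of threshold functions of degree at most $e$ in $n$ variables. For fixed $e\ge1$,

$$\log_2T(n,e)=(1+o(1))\frac{n^{e+1}}{e!}.$$

This is due to Zuev [22] for $e=1$, and to Baldi and Vershynin [3, Corollary 1.2] in general. Since $|O_n^d|=T(n-1,d-1)^n$, we obtain for fixed $d$

$$\log_2|O_n^d|=(1+o(1))\frac{n^{d+1}}{(d-1)!}. \tag{3}$$

On the other hand, the AO's counted by $C_n^d$ are regions of an arrangement of $n2^{n-1}$ hyperplanes, one for each edge, in a space of dimension $\rho=\sum_{k\le d}\binom nk$. There are at most $(n2^{n-1}+1)^\rho$ regions, so

$$C_n^d\le(1+o(1))\frac{n^{d+1}}{d!}. \tag{4}$$

It is tempting to regard the gap between (3) and (4) as the price of convergence. In fact, convergence costs nothing to leading order.

*Theorem 2:* For fixed $d\ge2$ and $n\to\infty$, both $A_n^d$ and $B_n^d$ are equal to

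$$(1+o(1))\frac{n^{d+1}}{(d-1)!}.$$

Consequently, the proportion of acyclic members of $O_n^d$ having energy degree at most $d$ is at most $2^{-(1-o(1))(d-1)n^{d+1}/d!}$.

*Proof:* By (3) and (4), it suffices to bound $B_n^d$ from below. We use a few units as selectors, an idea related to the multiplexing of [4].

Set aside $k=\lceil\sqrt n\,\rceil$ control units, with states $c=(c_1,\dots,c_k)$. Divide the other units into groups $V_1,\dots,V_k$ of size at most $k$. Let

$$D_r(c)=1-c_r+\sum_{r'\ne r}c_{r'}$$

be the Hamming distance from $c$ to the $r$th unit vector.

For each $i\in V_r$, choose a nonvanishing form $P_i$ of degree at most $d-1$ in the noncontrol variables outside $V_r$. There are at least $n-2k$ such variables. Give each control unit the field $-1$, and give $i\in V_r$ the field

$$F_i=P_i-MD_r(c),$$

where $M$ exceeds all the values $|P_i(x)|$. This is a network of order $d$. We have $F_i=P_i$ when $D_r(c)=0$, and $F_i<0$ otherwise. Different choices of the functions $\operatorname{sgn}P_i$ therefore give different orientations. Their number is at least $T(n-2k,d-1)^{n-k}$, whose logarithm has the required asymptotic value.

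It remains to find an energy function. Put $Q=\sum_rc_r\sum_{i\in V_r}x_iP_i$ and

$$E=K_2\sum_rc_r+K_1\sum_rD_r(c)\sum_{i\in V_r}x_i-Q,$$

with $K_1>2\max|Q|$. This form has degree at most $d+1$.

Consider switching on a unit $i\in V_r$. If $D_r(c)=0$, then $Q=\sum_{j\in V_r}x_jP_j$, and none of these $P_j$ involves $x_i$. So $E$ changes by $-P_i=-F_i$. If $D_r(c)\ge1$, then $F_i<0$, and $E$ increases by at least $K_1-2\max|Q|>0$. Finally, for $K_2$ large enough, switching off a control unit always decreases $E$. Thus $E$ is an energy function. ∎

For linear networks, there are $2^{(1+o(1))n^3}$ convergent orientations, and at most $2^{(1/2+o(1))n^3}$ of them have a quadratic energy function. Cubic energy functions recover the full capacity, but by Theorem 1 no degree below $n$ recovers all the networks.

## V. Convergence for All Thresholds

The network $N_n$ differs from a Hopfield network in two respects. Its weights are far from symmetric, and a change of thresholds can destroy its convergence, since $w_{12}w_{21}<0$. We shall see that removing both differences does not restore a low degree.

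Call $W$ *unconditionally convergent* if the linear network $(W,t)$ has no cycle for any threshold vector $t$. Here, if a field vanishes, the unit keeps its state.

A closed walk of positive length in $H^n$ will be called a *$W$-cycle* if

$$(Wx)_i>(Wx')_i$$

whenever the walk switches unit $i$ on at $x$ and off at $x'$. A cycle of $(W,t)$ is a $W$-cycle, because $t_i$ lies strictly between these two numbers. Hence a matrix with no $W$-cycle is unconditionally convergent. Notice that in a closed walk each unit is switched on as often as it is switched off.

The following is a refinement of Hopfield's argument.

*Proposition 1:* Let $S$ and $A$ have zero diagonal. Assume that $S$ is symmetric with integer entries, and that $\sum_j|a_{ij}|<1$ for every $i$. In an $(S+A)$-cycle, $(Sx)_i$ takes the same value at all the switchings of unit $i$. In particular, the walk is also an $A$-cycle.

*Proof:* If $i$ is switched on at $x$ and off at $x'$, then

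$$(Sx)_i-(Sx')_i>(Ax')_i-(Ax)_i>-1.$$

By integrality, $(Sx)_i\ge(Sx')_i$.

The form $\sum_{i<j}s_{ij}x_ix_j$ changes by $(Sx)_i$ when $i$ is switched on, and by $-(Sx)_i$ when it is switched off. The total contribution of each unit along the walk is therefore nonnegative. It is zero only if all the values $(Sx)_i$ at its switchings agree. The contributions add up to zero, since the walk is closed. ∎

We next need a way to present a Boolean function $f:H^m\to\{+1,-1\}$ to a network. A *separating system* for $f$ consists of a linear form $\lambda$ with integer coefficients and of nonempty finite sets of integers $G_1^\pm,\dots,G_R^\pm$, subject to two conditions:

a) the sumsets $\Sigma^+=G_1^++\dots+G_R^+$ and $\Sigma^-=G_1^-+\dots+G_R^-$ are disjoint;

b) $\lambda(z)\in\Sigma^{f(z)}$ for every $z\in H^m$.

Its *size* is $s=\sum_r(|G_r^+|+|G_r^-|)$.

*Proposition 2:* 1) For $m\ge2$ and $\nu\in\{1,2\}$, let $f_\nu(z)$ be $+1$ or $-1$ according as the $\nu$th lowest binary digit of $|z|$ is 0 or 1. Then $f_\nu$ has a separating system of size at most $4\lceil\log_2(m+1)\rceil$.

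2) A nonconstant function of $m$ variables computed by a circuit with $g$ two-input gates has a separating system of size at most $4m+8g$.

*Proof:* See Appendix I.

*Theorem 3:* Let $f:H^m\to\{+1,-1\}$ have a separating system of size $s$.

1) For every $n\ge m+s+4$ there are a linear network with $n$ units, whose weight matrix is unconditionally convergent, and two vectors $p,q\in H^{n-m}$ with the following property. A directed path leads from $(z,p)$ to $(z,q)$ if $f(z)=+1$, and from $(z,q)$ to $(z,p)$ if $f(z)=-1$.

2) If $n\ge2m+s+4$ and $\epsilon>0$, the same holds with all off-diagonal weights in $[1-\epsilon,1+\epsilon]$, with $p,q\in H^{n-2m}$, and with $z$ replaced by $(z,\mathbf 1-z)$.

*Proof:* 1) We use $m$ input units $z$, two units $a,b$, and $s+2$ *helpers* $h_j$. Each helper has a sign $\eta_j=\pm1$, a rank in $\{0,\dots,R\}$, and a positive integer weight $\alpha_j$. In Appendix II these are chosen, together with an affine form $\tau(z)$ with integer coefficients, so that the following hold.

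(i) For each $z$ there is a set $I(z)$ of helpers of sign $f(z)$, one of each rank, with total weight $\tau(z)$.

(ii) A set of positive helpers and a set of negative helpers have the same total weight only if both are empty.

Let $\kappa=1/(s+3)$. The inputs have field $-1$, and

$$
\begin{aligned}
F_a&=\alpha\cdot h-\tau(z)-\kappa\big(\eta\cdot h+\tfrac12\big),\\
F_b&=\alpha\cdot h-\tau(z)+\kappa\big(\eta\cdot h+\tfrac12\big),\\
F_{h_j}&=\alpha_j(a+b-1)+\kappa\eta_j(a-b).
\end{aligned}
$$

The first two fields never vanish, because $0<\kappa|\eta\cdot h+\frac12|<1$. The third equals $\pm\alpha_j$ or $\pm\kappa$. Any remaining units are isolated, have field $-1$, and are held at 0 in what follows. Let $p$ be the state $(a,b)=(1,0)$, $h=0$, and let $q$ be the state $(a,b)=(0,1)$, $h=0$.

Suppose $f(z)=+1$ and start from $(z,p)$. The positive helpers have field $\kappa$, so we may switch on those of $I(z)$, in order of increasing rank. Now $\alpha\cdot h=\tau(z)$ and $\eta\cdot h=R+1$, so $F_b>0>F_a$. Switch $b$ on, and then $a$ off. The positive helpers now have field $-\kappa$. Switching them off in order of decreasing rank leads to $(z,q)$.

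If $f(z)=-1$, start from $(z,q)$, where the negative helpers have field $\kappa$. Once those of $I(z)$ are on, $\eta\cdot h=-(R+1)$ and $F_a>0>F_b$. The same steps, with $a$ and $b$ exchanged, lead to $(z,p)$.

We now show that there is no $W$-cycle. Assume there is one. A unit whose row of $W$ is zero cannot switch in it. So $z$ is constant, and we have a cycle for the submatrix indexed by $a$, $b$, and the helpers. Write this submatrix as $S+A$, where $S$ contains the terms in $\alpha$ and $A$ the terms in $\kappa$. Proposition 1 applies, and has two consequences.

First, $\alpha\cdot h$ takes a single value at all the switchings of $a$, and a single value at all those of $b$.

Second, $a+b$ takes a single value at all the switchings of a given helper $h_j$, while $\eta_j(a-b)$ is larger when $h_j$ is switched on than when it is switched off. This forces $a+b=1$. It also forces $\eta_j(a-b)=1$ when $h_j$ is switched on, and $\eta_j(a-b)=-1$ when it is switched off.

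Some helper must switch. Otherwise the fields of $a$ and $b$ would be constant, and no unit could switch at all. Hence the cycle contains helper switchings both at $(a,b)=(1,0)$ and at $(a,b)=(0,1)$. Reading it cyclically, we find two successive helper switchings at different values of $(a,b)$. Between them $h$ is constant, and both $a$ and $b$ switch. It follows that $\alpha\cdot h$ has one and the same value at every switching of $a$ or $b$.

Take a maximal run of consecutive steps which switch helpers. It is preceded and followed by a switching of $a$ or $b$, so $\alpha\cdot h$ has the same value at its two ends. During the run $(a,b)$ is constant. Therefore helpers of one sign are only switched on, and helpers of the other sign are only switched off. These two sets of helpers have equal weight and are not both empty. This contradicts (ii).

2) Take the network of 1) with $n$ units, and use $m$ of its isolated units to hold $\mathbf1-z$. Denote its matrix and fields by $W^0$ and $F_i^0$. Choose $\delta>0$ so small that

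$$\delta|w^0_{ij}|\le\epsilon,\qquad \delta\sum_j|w_{ij}^0|<1,\qquad\delta|F_i^0(x)|<1$$

for all $i,j,x$. Define new fields

$$F_i=\sigma_i(x)-\ell_i+\delta F_i^0,$$

where $\ell_i=m+1+r$ for a helper of rank $r$, $\ell_a=\ell_b=m+R+2$, and $\ell_i=0$ for the other units. These fields never vanish.

The new weight matrix is $J+\delta W^0$, where $J$ has all its off-diagonal entries equal to 1. By Proposition 1, a $(J+\delta W^0)$-cycle would be a $W^0$-cycle. So the new matrix is unconditionally convergent.

Along the paths of 1), exactly $m$ of the units holding $(z,\mathbf1-z)$ are on. When a helper of rank $r$ switches, the other active units are these $m$, one of $a$ and $b$, and $r$ helpers. When $a$ or $b$ switches, they are these $m$, the other one of $a$ and $b$, and $R+1$ helpers. Thus $\sigma_i=\ell_i$ and $F_i=\delta F_i^0$ at every step. The paths remain directed paths of the new network. ∎

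## VI. Applications: Sparse Forms and Dense Memories

Let $E$ be any energy function of a network given by Theorem 3, and let $\Delta(z)$ be its value at the start $p$ minus its value at $q$. That is, $\Delta(z)=E(z,p)-E(z,q)$, with $(z,\mathbf1-z)$ in place of $z$ in the second case. Then

$$\operatorname{sgn}\Delta(z)=f(z)\qquad\text{for every }z. \tag{5}$$

Lower bounds for algebraic threshold functions thus become lower bounds for energy functions.

A high degree does not by itself make a form expensive to store. The form might have few terms, or it might be a *dense associative memory* [8], [15]:

$$E=\sum_{\mu=1}^K\Phi_\mu(\xi^\mu\cdot y),\qquad y=2x-\mathbf1. \tag{6}$$

We allow arbitrary real functions $\Phi_\mu$ and arbitrary patterns $\xi^\mu\in\{-1,0,1\}^n$. Both possibilities can be excluded.

*Theorem 4:* Let $n$ be sufficiently large. For each of the following properties there is a linear network with $n$ units which has that property and whose weight matrix is unconditionally convergent.

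1) The energy degree is at least $n-4\log_2n-O(1)$.

2) Every energy function has $\Omega(2^{n/2}/n^2)$ terms.

3) Every energy function of the form (6) has $K\ge2^{n/57}$.

For any $\epsilon>0$, all off-diagonal weights can in addition be taken in $[1-\epsilon,1+\epsilon]$, provided the bounds in 1) and 2) are replaced by $n/2-2\log_2n-O(1)$ and $\Omega(2^{n/4}/n)$. The bound in 3) is unchanged, and no constant depends on $\epsilon$.

*Proof:* In $\pm1$ coordinates, $\Delta$ is obtained by substituting constants, and possibly negated variables, into $E$. Each term of $E$ contributes a multiple of a single monomial, of no larger degree. Hence neither the degree nor the number of terms of $\Delta$ exceeds that of $E$.

Let $L=\lceil\log_2(n+1)\rceil$. By Proposition 2, Theorem 3 applies to $f_1$ and $f_2$ for any $m$ with $2\le m\le n-4L-4$. With weights near 1, it applies for $2\le m\le\lfloor n/2\rfloor-2L-2$.

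1) Take $f=f_1=(-1)^{|z|}$, with $m$ as large as allowed. By (5), $\sum_z(-1)^{|z|}\Delta(z)>0$. By (2), $\Delta$ has degree $m$. This is the parity argument of [16].

2) Take $f=f_2$, with $m$ even and as large as allowed. We follow Bruck [5]. Let $\chi_I(z)=(-1)^{\sum_{k\in I}z_k}$, and let $\mathrm i=\sqrt{-1}$. The number

$$\sum_z\mathrm i^{|z|}\chi_I(z)=(1+\mathrm i)^{m-|I|}(1-\mathrm i)^{|I|}$$

has modulus $2^{m/2}$. It is real or purely imaginary, because $m$ is even. Since $f_2(z)=\operatorname{Re}\mathrm i^{|z|}+\operatorname{Im}\mathrm i^{|z|}$, we get $|\sum_zf_2(z)\chi_I(z)|=2^{m/2}$ for every $I$.

Suppose $\Delta=\sum_Ic_I\chi_I$ has $T$ terms, and let $c=\max_I|c_I|>0$. By (5),

$$2^mc\le\sum_z|\Delta(z)|=\sum_zf_2(z)\Delta(z)\le Tc\,2^{m/2}.$$

Therefore $T\ge2^{m/2}$, which gives both stated bounds.

3) Let $k=\lfloor n/28\rfloor$ and $f(u,v)=(-1)^{u\cdot v}$ for $u,v\in H^k$. This function has $2k$ variables and a circuit with $2k-1$ gates. It therefore has a separating system of size at most $24k-8$, and the second part of Theorem 3 applies.

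Regard $\Delta(u,v)$ as a $2^k\times2^k$ matrix. By (5), its sign pattern is a Hadamard matrix. Forster's theorem [9] states that a real matrix with the sign pattern of an $N\times N$ Hadamard matrix has rank at least $\sqrt N$. So $\operatorname{rank}\Delta\ge2^{k/2}$.

We bound the rank from above as in [10]. The $\mu$th summand of (6) depends on $u$ only through the contribution to $\xi^\mu\cdot y$ of the $2k$ units holding $u$ and $\mathbf1-u$. This contribution is an integer in $[-2k,2k]$. The corresponding summand of $\Delta$ thus has at most $4k+1$ distinct rows. It follows that

$$K\ge\frac{2^{k/2}}{4k+1},$$

which exceeds $2^{n/57}$ for large $n$. ∎

Every network with weight matrix $J$ has a quadratic energy function. Theorem 4 shows that arbitrarily close to $J$ there are matrices which still converge for all thresholds, but which for suitable thresholds have no energy function of sublinear degree. We do not know whether the constant $1/2$ in the degree bound is optimal for such matrices. Nor do we know whether, for large $n$, an unconditionally convergent matrix can give energy degree exactly $n$.

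## Appendix I
### Proof of Proposition 2

1) Let $\lambda(z)=|z|$ and $R=\lceil\log_2(m+1)\rceil$. For $r\ne\nu$, put $G_r^+=G_r^-=\{0,2^{r-1}\}$. Put $G_\nu^+=\{0\}$ and $G_\nu^-=\{2^{\nu-1}\}$. Then $\Sigma^+$ and $\Sigma^-$ consist of the integers in $[0,2^R)$ whose $\nu$th digit is 0 and 1, respectively. The size is $4R-2$.

2) We first use integer vectors in place of integers. Introduce a basis vector $e_k$ for each input $k$, and a basis vector $e_\omega$ for each of the $2g$ wires entering a gate. For an input or gate $v$, let $o_v$ be the sum of the $e_\omega$ over the wires leaving $v$.

To input $k$ attach the set $\{0,\ e_k+o_k\}$. To a gate $v$ computing $\phi$, with entering wires $\omega$ and $\omega'$, attach the set

$$\{\phi(\beta,\beta')\,o_v-\beta e_\omega-\beta'e_{\omega'}\ :\ \beta,\beta'\in\{0,1\}\}.$$

The positive and negative lists both consist of these $m+g$ sets, with one exception. At the output gate, each list retains only the pairs $(\beta,\beta')$ which produce the output of its own sign.

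Choosing one vector from each set amounts to choosing a value for each input and a pair $(\beta,\beta')$ for each gate. Coordinate $k$ of the sum is the value of input $k$. Coordinate $\omega$ is the value produced at the source of $\omega$, minus the value chosen at its target. Going through the gates in topological order, we see that the sum determines all the choices, including the output. Hence $\Sigma^+$ and $\Sigma^-$ are disjoint. The correct computation on $z$ shows that $\sum_kz_ke_k\in\Sigma^{f(z)}$.

Finally, number the coordinates and apply the additive map $(v_1,v_2,\dots)\mapsto\sum_jv_jB^j$. For a large integer $B$ it is injective on the finite set $\Sigma^+\cup\Sigma^-$. The image is a separating system of size at most $4m+8g$. ∎

## Appendix II
### The Weights of the Helpers

We use positional tags, as in the classical reduction to subset sum [12]. Let $B$ be an integer greater than $s$ plus the sum of the absolute values of all the elements of all the sets $G_r^\pm$. Put

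$$U^+=\sum_{r=1}^RB^r,\qquad U^-=\sum_{r=1}^RB^{R+r}.$$

For each $\gamma\in G_r^+$, create a positive helper of rank $r$ and weight $\gamma+B^r$. For each $\gamma\in G_r^-$, create a negative helper of rank $r$ and weight $\gamma+B^{R+r}$. Add a positive helper of rank 0 and weight $B^{2R+1}+U^-$, and a negative helper of rank 0 and weight $B^{2R+1}+U^+$. There are $s+2$ helpers, all of positive weight. Let

$$\tau(z)=\lambda(z)+U^++U^-+B^{2R+1}.$$

To obtain (i), write $\lambda(z)=\gamma_1+\dots+\gamma_R$ with $\gamma_r\in G_r^{f(z)}$. Take the corresponding helpers, together with the helper of rank 0 and sign $f(z)$. Their total weight is $\tau(z)$.

To obtain (ii), let $I^+$ and $I^-$ be sets of positive and negative helpers with equal weight. Let $n_r^\pm$ be the number of helpers of rank $r$ in $I^\pm$. Let $\Gamma^\pm$ be the sum of the elements $\gamma$ attached to the helpers of nonzero rank in $I^\pm$. Then

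$$(\Gamma^+-\Gamma^-)+\sum_{r=1}^R(n_r^+-n_0^-)B^r+\sum_{r=1}^R(n_0^+-n_r^-)B^{R+r}+(n_0^+-n_0^-)B^{2R+1}=0.$$

Every coefficient in parentheses is an integer of absolute value less than $B$. The lowest nonzero one would have to be divisible by $B$, so all of them vanish. Thus all the numbers $n_r^\pm$, $0\le r\le R$, have a common value, which is 0 or 1. If it were 1, then $\Gamma^+=\Gamma^-$ would belong to both $\Sigma^+$ and $\Sigma^-$. It is therefore 0, and both sets are empty. ∎

## References

[1] A. A. Ahmadi, M. Krstic, and P. A. Parrilo, "A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function," in *Proc. 50th IEEE Conf. Decision and Control*, 2011, pp. 7579–7580.

[2] P. Baldi, "Neural networks, orientations of the hypercube, and algebraic threshold functions," *IEEE Trans. Inform. Theory*, vol. 34, no. 3, pp. 523–530, 1988.

[3] P. Baldi and R. Vershynin, "Polynomial threshold functions, hyperplane arrangements, and random tensors," *SIAM J. Math. Data Sci.*, vol. 1, pp. 699–729, 2019; arXiv:1803.10868.

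[4] ——, "The capacity of feedforward neural networks," *Neural Networks*, vol. 116, pp. 288–311, 2019.

[5] J. Bruck, "Harmonic analysis of polynomial threshold functions," *SIAM J. Discrete Math.*, vol. 3, pp. 168–177, 1990.

[6] K. Crona, A. Gavryushkin, D. Greene, and N. Beerenwinkel, "Inferring genetic interactions from comparative fitness data," *eLife*, vol. 6, e28629, 2017.

[7] K. Crona and M. Luo, "Higher order epistasis and fitness peaks," arXiv:1708.02063, 2017.

[8] M. Demircigil, J. Heusel, M. Löwe, S. Upgang, and F. Vermet, "On a model of associative memory with huge storage capacity," *J. Stat. Phys.*, vol. 168, pp. 288–299, 2017.

[9] J. Forster, "A linear lower bound on the unbounded error probabilistic communication complexity," *J. Comput. Syst. Sci.*, vol. 65, pp. 612–625, 2002.

[10] J. Forster, M. Krause, S. V. Lokam, R. Mubarakzjanov, N. Schmitt, and H. U. Simon, "Relations between communication complexity, linear arrangements, and computational complexity," in *Proc. FSTTCS*, 2001, pp. 171–182.

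[11] J. J. Hopfield, "Neural networks and physical systems with emergent collective computational abilities," *Proc. Nat. Acad. Sci. USA*, vol. 79, pp. 2554–2558, 1982.

[12] R. M. Karp, "Reducibility among combinatorial problems," in *Complexity of Computer Computations*. New York: Plenum, 1972, pp. 85–103.

[13] A. Kaznatcheev, D. A. Cohen, and P. G. Jeavons, "Representing fitness landscapes by valued constraints to understand the complexity of local search," *J. Artif. Intell. Res.*, vol. 69, pp. 1077–1102, 2020.

[14] Y. Kobuchi, "Asymmetric neural networks with effector and receptor parameters," *RIMS Kôkyûroku*, no. 678, Kyoto University.

[15] D. Krotov and J. J. Hopfield, "Dense associative memory for pattern recognition," in *Advances in Neural Information Processing Systems 29*, 2016.

[16] M. Minsky and S. Papert, *Perceptrons*. Cambridge, MA: MIT Press, 1969.

[17] D. Monderer and L. S. Shapley, "Potential games," *Games Econ. Behav.*, vol. 14, pp. 124–143, 1996.

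[18] P. Orponen, "The computational power of discrete Hopfield nets with hidden units," *Neural Comput.*, vol. 8, pp. 403–415, 1996.

[19] P. Ramazi and M. H. Roohi, "Characterizing oscillations in heterogeneous populations of coordinators and anticoordinators," arXiv:2202.00223, 2022.

[20] I. Schurr and T. Szabó, "Finding the sink takes some time: An almost quadratic lower bound for finding the sink of unique sink oriented cubes," *Discrete Comput. Geom.*, vol. 31, pp. 627–642, 2004.

[21] Z.-B. Xu, G.-Q. Hu, and C.-P. Kwong, "Asymmetric Hopfield-type networks: Theory and applications," *Neural Networks*, vol. 9, pp. 483–501, 1996.

[22] Yu. A. Zuev, "Asymptotics of the logarithm of the number of threshold functions of the algebra of logic," *Soviet Math. Dokl.*, vol. 39, pp. 512–513, 1989.
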